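# Minimax Confidence Intervals for a Sparse Linear Model Shared by a Majority of Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $L$ independent sites each hold a sample of size of order $n$, and that an unknown majority of them share an $s$-sparse regression vector in $\mathbb R^d$. These sites have well-conditioned sub-Gaussian designs with unknown, site-specific covariances. The other sites are arbitrary. For a known sparsity bound $2\le s\le d^\gamma$ with $\gamma<1/2$, for $3\le L\le d$, and for $s\log d$ at most a small multiple of $n$, we show that the minimax length of a confidence interval for one shared coefficient is of order
$$\sqrt{\frac{\log L}{n}}+\frac{s\log d}{n\sqrt L}.$$
We attain this length in polynomial time from summary statistics, with no separation between sites and no sparsity of the precision matrices. If at least $(L+m)/2\le 0.9L$ sites are known to agree, the minimax length becomes $\sqrt{\log(eL/m)/n}+s\log d/(n\sqrt{Lm})$. Under a planted clique conjecture, with polynomially related problem sizes, polynomial-time methods can obtain at most a polylogarithmic part of the additional gain $\sqrt m$.

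**Keywords:** Debiased Lasso; Majority Rule; Minimax Optimality; Multi-source Data; Statistical-computational Gap.

## 1 Introduction

Research networks combine data from many hospitals because no single hospital has enough patients to answer the question of interest. This need is strongest in high-dimensional regression. From one sample of size $n$ with unknown design covariance, the minimax length of a confidence interval for one coefficient is of order $n^{-1/2}+s\log d/n$ (Cai and Guo, 2017). The second term is the bias that survives debiasing, and it dominates once $s\log d$ exceeds $\sqrt n$. Pooling $L$ sites that are known to share a model divides this term by $L$.

In practice some sites follow other models, and we do not know which. Guo, Li, Han and Cai (2023) proposed to infer the *prevailing model*, the one shared by more than half of the sites. Their RIFL interval accounts for errors in selecting these sites. In high dimensions, it starts from asymptotically normal estimators computed within each site, and its theory assumes $s\log d\,\sqrt{\log n}\ll\sqrt n$. Every site must therefore already be large enough to do inference alone. This leaves open whether a majority of unknown membership can make up for sites that are too small.

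We answer this question at the level of minimax rates for linear models. Suppose that at least $h$ sites share the model, with $L/2<h\le0.9L$, and call $m=2h-L$ the *margin*. Under the conditions in the abstract, the bias term $s\log d/n$ is divided by the following factors.

| Prior knowledge | Best possible | Our polynomial-time method |
|---|---|---|
| Majority rule ($m\le2$) | $\sqrt L$ | $\sqrt L$ |
| General margin $m$ | $\sqrt{Lm}$ | $\sqrt L$ |
| 80% rule ($m\asymp L$) | $L$ | $\sqrt L$ |

The first row gives a sharp boundary within this range of sparsity. Under the majority rule, length of order $\sqrt{\log L/n}$ is attainable if and only if $s\log d\lesssim\sqrt{nL\log L}$. Theorem 2 also gives the minimax length when sites are too small even to estimate their own regression vectors, for $s\log d$ up to a small multiple of $nL$. Theorem 3 shows that the last column is optimal up to logarithmic factors, assuming a planted clique conjecture and polynomially related $n$, $L$ and $d$.

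### 1.1 Related literature

Debiased estimators were introduced by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Lee et al. (2017) averaged them over homogeneous sites. Maity, Sun and Banerjee (2022) aggregated them with a redescending loss to tolerate outlying sites. These aggregates, like RIFL, are built from estimators that carry the single-site bias. Work on Byzantine-robust sparse regression, such as Tu et al. (2021) and Wang, Zhang and Li (2026), concerns estimation of the vector when the reliable machines have identically distributed data. We know of no earlier minimax rate for a coefficient under the majority rule in high dimensions.

For scalar Gaussian means with a shifted minority, Kotekal and Gao (2024) found the minimax estimation rate, including its dependence on the margin. Wang, Chai and Gao (2026) studied adaptive intervals in the corresponding mixture model. These problems have no high-dimensional regression nuisance. Xie and Huang (2026) gave computational barriers for testing linear functionals with general loadings from a single regression sample.

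Our method uses several existing tools:

- weight filtering, including filtering of gradients (Diakonikolas et al., 2019);
- the semidefinite relaxation used for robust sparse estimation by Balakrishnan et al. (2017);
- the common-ellipsoid program and recentering scheme of Charikar, Steinhardt and Valiant (2017), with list decoding from regression batches studied by Das et al. (2023);
- selection by pairwise tests (Birgé, 2006).

The new ingredients are a joint choice of the debiasing directions of all sites, and an argument that trades the accuracy of the pilot estimator against the slack in a median. Our minimax lower bound splits the hidden-correlation construction of Cai and Guo (2017) between two groups of sites. Our computational bound appends a reduction to regression to a construction of Brennan and Bresler (2020).

### 1.2 Paper organization and notations

Section 2 states the model and the difficulty. Section 3 gives the method, Section 4 the theorems, and Section 5 a discussion. The proofs are in the appendices.

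We write $K=s\log d$ and $\Lambda=\log(eL/m)$. The norm $\|\cdot\|$ is Euclidean, and $\|A\|_1$ is the entrywise $\ell_1$ norm of a matrix. Put $|v|_s=\max\{\|v\|,\|v\|_1/\sqrt{2s}\}$, which equals $\|v\|$ for $2s$-sparse $v$. The vector $[\theta]_s$ keeps the $s$ entries of $\theta$ largest in magnitude. It satisfies $\|[\theta]_s-\theta'\|\le2\|\theta-\theta'\|$ for every $s$-sparse $\theta'$. For weights $w$, let $w(S)=\sum_{l\in S}w_l$. Constants $c,C$ may change between lines and depend only on the quantities $M,\alpha,\gamma$ below.

## 2 Formulation and Statistical Inference Challenges

### 2.1 Model assumptions

There are $L\ge3$ sites, each with $2n$ observations $(X,Y)\in\mathbb R^d\times\mathbb R$. The integers $h>L/2$ and $s\ge1$, and a constant $M\ge2$, are known.

**Assumption 1.** The data sets of different sites are independent. There are an $s$-sparse vector $\theta^*$ and a set $\mathcal V$ of $h$ sites such that, for each $l\in\mathcal V$, the observations of site $l$ are i.i.d., with $Y=X^\top\theta^*+\epsilon$ and
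$$\mathbf E e^{v^\top X}\le e^{M\|v\|^2/2},\qquad \Sigma_l:=\mathbf E XX^\top\succeq I/M,\qquad \mathbf E(e^{t\epsilon}\mid X)\le e^{t^2/2}$$
for all $v\in\mathbb R^d$ and $t\in\mathbb R$.

Let $\mathcal P(h)$ be this class of distributions. Sites outside $\mathcal V$ are unrestricted, and may also follow $\theta^*$. Any two sets of $h$ sites share at least $m=2h-L\ge1$ sites, so $\theta^*$ is identified. The majority rule is the case $h=\lfloor L/2\rfloor+1$.

The target is $\beta^*=x^\top\theta^*$ for a given unit vector $x$. Fix $0<\alpha\le1/4$. Call an interval *valid* if it covers $\beta^*$ with probability at least $1-\alpha$ throughout $\mathcal P(h)$. The minimax length is
$$\mathcal L(h)=\inf_{\mathrm{CI}\text{ valid}}\ \sup_{\mathbf P\in\mathcal P(h)}\mathbf E\,\mathrm{length}(\mathrm{CI}).$$

### 2.2 Challenge for debiasing

Each site splits its sample into two halves. Let $(\mathbf X_l,\mathbf Y_l)$ be the first half, and define
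$$Q_l(\theta)=\frac{\|\mathbf Y_l-\mathbf X_l\theta\|^2}{2n},\qquad g_l=\nabla Q_l,\qquad\widehat\Sigma_l=\frac{\mathbf X_l^\top\mathbf X_l}{n},\qquad\xi_l=-g_l(\theta^*).$$
Write $Q_l'$ for the loss on the second half. Given a direction $u_l$ and a pilot $\theta$, the debiased estimator of site $l$ is $\widehat\beta_l(\theta)=x^\top\theta-u_l^\top g_l(\theta)$. For every site, in $\mathcal V$ or not,
$$\widehat\beta_l(\theta)-\beta^*=u_l^\top\xi_l+a_l^\top(\theta-\theta^*),\qquad a_l=x-\widehat\Sigma_lu_l.\tag{1}$$

A site in $\mathcal V$ can ensure $\|a_l\|_\infty\lesssim\sqrt{\log d/n}$. A sparse pilot with the pooled squared error $K/(nL)$ would then give the desired bias $K/(n\sqrt L)$. However, robust sparse estimation at the pooled rate is believed to be computationally hard (Brennan and Bresler, 2020). The semidefinite relaxation gives squared error about $K/(n\sqrt L)$, and the resulting bias bound is only $K/(nL^{1/4})$.

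We close this gap in two moves. First, we choose the directions jointly, so that no sparse vector is aligned with many of the $a_l$. An imperfect pilot then biases few sites. This is not enough by itself, because a bare majority can be overturned by one biased site.

Second, we refit the pilot on sites whose debiased estimates are close to one another. If few outlying sites have estimates near $\beta^*$, the refitted pilot is accurate. If many do, the pilot may be less accurate, but those same sites support the correct value in the final median. The proof shows that this support outweighs the damage to the pilot.

## 3 Inference by Joint Debiasing

Define
$$\mathcal A=\{A\succeq0:\operatorname{tr}A\le1,\ \|A\|_1\le2s\},\qquad\Phi(w;z)=\max_{A\in\mathcal A}\sum_lw_l\,z_l^\top Az_l .$$
Since $vv^\top/|v|_s^2\in\mathcal A$ for $v\ne0$,
$$\sum_lw_l(z_l^\top v)^2\le\Phi(w;z)\,|v|_s^2.\tag{2}$$
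To *filter* weights $w$ with scores $\tau_l\ge0$ means to multiply each positive $w_l$ by $1-\tau_l/\max_{i:w_i>0}\tau_i$. This sets at least one more weight to zero.

For sufficiently large constants $C_1$ and then $C_*$, the main tuning parameters are
$$\lambda=C_1\sqrt{\frac{\log d}n},\qquad\rho^2=\frac{C_1}n\Big(1+\frac K{\sqrt L}\Big),\qquad\psi=C_*\Big(\sqrt{\frac\Lambda n}+\frac K{n\sqrt L}\Big).$$
We also set $\kappa=1/(6400M)$, $R_0=16M\lambda\sqrt s$, $R_1=6\rho\sqrt{M/\kappa^3}$ and $\rho_1^2=2\rho^2+128M^2R_1^2$. Both $R_1$ and $\rho_1$ are constant multiples of $\rho$.

**Step 1: choosing the directions jointly.** Let
$$U_l=\{u:\|x-\widehat\Sigma_lu\|_\infty\le\lambda,\ u^\top\widehat\Sigma_lu\le2M\}.$$
If $U_l$ is empty, fix $w_l=0$ and $u_l=0$. Otherwise start with $w_l=1$. Compute a saddle point of the convex-linear problem
$$\min_{u_l\in U_l}\ \max_{A\in\mathcal A}\ \sum_lw_l\,a_l^\top Aa_l,\qquad a_l=x-\widehat\Sigma_lu_l.$$
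One exists because $\mathcal A$ is compact and $U_l$ is compact modulo $\ker\widehat\Sigma_l$. If the value exceeds $3L\rho^2$, filter $w$ with scores $a_l^\top Aa_l$ and repeat. The final $w_l$ and $u_l$ are used from now on. They depend only on the designs.

**Step 2: constructing rough pilots.** At each site, minimize $Q_l(\theta)+2\lambda\|\theta\|_1$ and apply $[\cdot]_s$. Start with these $L$ vectors as a list, and with $R=R_0$. While $R>R_1$, replace each member $\theta_0$ of the list as follows, and then halve $R$. Solve
$$\begin{aligned}\max_{\delta_1,\dots,\delta_L,\Gamma,t}\quad&\sum_l\min\{Q_l(\theta_0)-Q_l(\theta_0+\delta_l),\,MR^2\}-\kappa Lt\\ \text{subject to}\quad&\delta_l\delta_l^\top\preceq\Gamma\ \text{ for all }l,\qquad\operatorname{tr}\Gamma\le t,\qquad\|\Gamma\|_1\le2st.\end{aligned}\tag{3}$$
Call one of the $L$ points $\theta_0+\delta_l$ *central* if more than $L/4$ of these points lie within $R/10$ of it. Choose a maximal family of central points with pairwise distances above $R/5$. Their images under $[\cdot]_s$ replace $\theta_0$. Denote the final list by $\mathcal T_0$.

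**Step 3: refitting on sites that agree.** For $\theta_0\in\mathcal T_0$, weights $\omega$ and a level $j>0$, define $\mathrm{Fit}(\omega,j)$ by the following loop. With $\zeta_j=2\lambda\sqrt{s/L}+3\rho_1\sqrt{j/L}$, compute
$$\theta\in\arg\min_{|\theta-\theta_0|_s\le R_1}\ \sum_l\omega_lQ_l(\theta)+\frac{2L\zeta_j}{\sqrt s}\|\theta\|_1.\tag{4}$$
If $\Phi(\omega;g(\theta))\le3L\rho_1^2$, return $\theta$. Otherwise filter $\omega$ with scores $g_l(\theta)^\top Ag_l(\theta)$, where $A$ attains $\Phi$, and repeat.

Let $j_t=L/2^{t+3}$. For every $\theta_0\in\mathcal T_0$ and every site $i$, put $b=\widehat\beta_i(\theta_0)$. For $t=1,2,\dots$, as long as $j_t\ge1$, compute
$$\omega_l^{(t)}=w_l\,\mathbf 1\{|\widehat\beta_l(\theta_{t-1})-b|\le4\psi\},\qquad\theta_t=\mathrm{Fit}(\omega^{(t)},j_t).\tag{5}$$
Collect all the vectors $[\theta_t]_s$, including those with $t=0$, in a list $\mathcal T$.

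**Step 4: voting and aggregation.** Say that $\theta$ *beats* $\theta'$ if $Q_l'(\theta)<Q_l'(\theta')$ at more than $L/2$ sites. Select
$$\widehat\theta\in\arg\min_{\theta\in\mathcal T}\ \max\{\|\theta-\theta'\|:\theta'\in\mathcal T,\ \theta\text{ does not beat }\theta'\}.\tag{6}$$
Let $\widehat\beta$ be a median of the $\widehat\beta_l(\widehat\theta)$ with weights $w_l$. Set $\widehat\beta=0$ if the list is empty or all weights vanish. Report
$$\mathrm{CI}=[\widehat\beta-8\psi,\ \widehat\beta+8\psi].\tag{7}$$

**Remark 1 (Computation).** Each family in Step 2 has at most three members, because their neighborhoods are disjoint and each contains more than $L/4$ points. As $R_0/R_1\le CL^{1/4}$, we have $|\mathcal T_0|\le CL^{3/2}$ and $|\mathcal T|\le CL^3$. Each filtering loop ends within $L+1$ rounds. The method thus solves $O(L^4)$ semidefinite-representable convex programs of size polynomial in $L$ and $d$. As usual, we call this polynomial time and disregard numerical precision. The only inputs are the matrices $\mathbf X^\top\mathbf X$ and vectors $\mathbf X^\top\mathbf Y$ of the half samples.

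## 4 Theoretical Justification and Optimality

Throughout, $c_0>0$ is a sufficiently small constant. The first theorem is a finite-sample coverage guarantee.

**Theorem 1.** *Suppose that $3\le L\le d$ and $s\log d\le c_0n$. For every $h>L/2$ and every unit vector $x$, the interval (7) is valid over $\mathcal P(h)$. Its length is*
$$16C_*\Big(\sqrt{\frac{\log(eL/m)}n}+\frac{s\log d}{n\sqrt L}\Big).$$

The second theorem determines the minimax length, over a wider range of sparsity. Define
$$\Psi(h)=\sqrt{\frac{\log(eL/m)}n}+\sqrt{\frac{s\log d}{nL}}\ \min\Big\{1,\sqrt{\frac{s\log d}{nm}}\Big\}.$$

**Theorem 2.** *Suppose that $L,d\ge3$, $\log L\le c_0n$ and $s\log d\le c_0nL$.*

*(a) For every $h>L/2$ and every unit vector $x$, $\mathcal L(h)\le C\Psi(h)$.*

*(b) Suppose also that $x=e_1$, $h\le0.9L$, $2\le s\le d^\gamma$ for a fixed $\gamma<1/2$, and $d$ is sufficiently large. Then $\mathcal L(h)\ge c\Psi(h)$. For $m\le2$, this remains true when the class is restricted so that every site follows an $s$-sparse Gaussian linear model.*

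The two factors in the second term of $\Psi(h)$ have different origins. The regression vector is learned from about $L$ sites. But two competing majorities may overlap in only $m$ sites, and the correlations among covariates in those sites can be learned only from those sites. Combining the two theorems gives our main conclusion.

**Corollary 1.** *Let $x=e_1$, $3\le L\le d$, $2\le s\le d^\gamma$ with $\gamma<1/2$, and $s\log d\le c_0n$, with $d$ sufficiently large. Under the majority rule,*
$$\mathcal L(\lfloor L/2\rfloor+1)\asymp\sqrt{\frac{\log L}n}+\frac{s\log d}{n\sqrt L},$$
*and the polynomial-time interval (7) attains this rate.*

For larger margins, the interval behind Theorem 2(a) uses exhaustive search. To show that efficient methods cannot match it, we use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), in the following form.

**Assumption 2.** Consider a $d_1\times d_2$ matrix of independent fair bits whose rows are divided into $k_1$ known blocks of equal size. Under the alternative, one row from each block and $k_2$ columns are chosen uniformly, and the resulting submatrix is set to one. If $d_1,d_2$ are polynomially related, $k_1=o(\sqrt{d_1})$ and $k_2=o(\sqrt{d_2})$, then no randomized polynomial-time test has the sum of its error probabilities bounded away from one.

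**Theorem 3.** *Suppose that Assumption 2 holds. Let $d\to\infty$ with $n,L,d$ polynomially related, under the conditions of Corollary 1, and let $L/2<h\le0.9L$. No valid polynomial-time interval has worst-case expected length*
$$o\Big(\frac{s}{n\sqrt L\,\log^2d}\Big).$$

**Example 1.** Take $d=n^2$, $s=n^{0.8}$ and $L=n^{0.3}$, and ignore logarithms. One site gives length $n^{-0.2}$. Under the majority rule the optimal length is $n^{-0.35}$, and (7) attains it. Under the 80% rule discussed by Guo et al. (2023), the optimal length is $n^{-0.5}$. Under Assumption 2, efficient methods remain at $n^{-0.35}$.

## 5 Conclusion and Discussion

A majority of unknown membership reduces the bias of high-dimensional inference by a factor of order $\sqrt L$ in the setting of Corollary 1, and no method does better. Knowledge of a larger majority helps further in principle. Under Assumption 2, it reduces the bias term of efficient methods by at most logarithmic factors.

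These results concern worst-case rates, and the gain is material when $L$ is large. The constants in (7) are conservative, and we have not studied its numerical performance. RIFL may be shorter when the sites are large and well separated. Our interval needs the bound $s$. This cannot be avoided by adaptation, since the second term of the lower bound is established at a distribution with $\theta^*=0$. Sharing Gram matrices does not provide a formal privacy guarantee.

Three cases remain open: logistic models, efficient methods when $s\log d\gg n$, and sharp rates when $h/L\to1$.

## References

Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *COLT*. arXiv:2005.08099.

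Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. *STOC*.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Das, A., Jain, A., Kong, W. and Sen, R. (2023). Efficient list-decodable regression using batches. *ICML*. arXiv:2211.12743.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Steinhardt, J. and Stewart, A. (2019). Sever: a robust meta-algorithm for stochastic optimization. *ICML*.

Guo, Z., Li, X., Han, L. and Cai, T. (2023). Robust inference for federated meta-learning. arXiv:2301.00718.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

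Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Maity, S., Sun, Y. and Banerjee, M. (2022). Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions. *J. Mach. Learn. Res.* 23.

Tu, J., Liu, W., Mao, X. and Chen, X. (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. arXiv:2103.02860.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

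Wang, Y., Zhang, L. and Li, K. (2026). Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

## Appendix A: Extra Method and Theory

### A.1 Concentration

For a set $T$ of sites, a subscript $T$ denotes the average over $l\in T$. Let $T\subset\mathcal V$, and fix unit vectors $v,v'$. Bernstein's inequality for sub-exponential variables gives, with probability at least $1-4e^{-t}$,
$$\max\{|v^\top(\widehat\Sigma_T-\Sigma_T)v'|,\ |v^\top\xi_T|\}\le C\Big(\sqrt{\frac t{n|T|}}+\frac t{n|T|}\Big).\tag{8}$$
By taking a $1/4$-net on each support, the bound becomes uniform over $2s$-sparse unit vectors $v$, or over such pairs $v,v'$, if $t$ is replaced by $t+CK$ on the right.

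The ball $\{|v|_s\le1\}$ lies in twice the convex hull of the $2s$-sparse unit vectors. To see this, sort the coordinates by magnitude and cut them into blocks of size $2s$. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt{2s}\le2$. The uniform bounds therefore extend to this ball. We also use $\Sigma_l\preceq MI$, which follows from Assumption 1.

### A.2 Selection by majority vote

**Lemma 1.** *Suppose that $\log L\le c_0n$. Let $\mathcal T$ be a nonempty list of at most $CL^3$ vectors computed from the first half samples. Conditionally on these samples, with probability at least $1-\alpha/2$, the vector (6) satisfies*
$$\|\widehat\theta-\theta^*\|\le C\Big(\min_{\theta\in\mathcal T}\|\theta-\theta^*\|+\sqrt{\Lambda/n}\Big).$$

*Proof.* Let $\theta^\circ$ attain the minimum, and put $\Delta=\theta^\circ-\theta^*$ and $t=C'\Lambda$. Fix $\theta\in\mathcal T$ and put $v=\theta-\theta^\circ$. With primes denoting second-half quantities,
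$$Q_l'(\theta)-Q_l'(\theta^\circ)=\tfrac12v^\top\widehat\Sigma_l'v+v^\top\widehat\Sigma_l'\Delta-v^\top\xi_l'.$$
Let $l\in\mathcal V$. Since $t/n$ is small, (8) shows that with probability at least $1-8e^{-t}$ this is at least
$$\|v\|^2/(4M)-2M\|v\|\|\Delta\|-C\|v\|\sqrt{t/n}.$$
The last expression is positive when $\|v\|>D:=8M^2\|\Delta\|+4MC\sqrt{t/n}$.

For such $\theta$, the vector $\theta^\circ$ fails to beat $\theta$ only if the bound fails at $m'=\lceil m/2\rceil$ or more sites of $\mathcal V$. By independence, this has probability at most
$$\binom L{m'}(8e^{-t})^{m'}\le(16e^{\Lambda-t})^{m/2}\le(eL)^{-(C'-4)/2},$$
where we used $\Lambda\ge1$ and $m\Lambda\ge\log(eL)$. For large $C'$, a union bound shows that with probability at least $1-\alpha/2$, the vector $\theta^\circ$ beats every member of $\mathcal T$ farther than $D$ from it.

On this event the criterion in (6) is at most $D$ at $\theta^\circ$. It exceeds $D$ at any member farther than $D$ from $\theta^\circ$, since two vectors cannot beat each other. Hence $\|\widehat\theta-\theta^\circ\|\le D$. ∎

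## Appendix B: Proofs

### B.1 Proof of Theorem 1

We choose $C_1$ first. None of the constants $C,C_2,C_3$ below depends on $C_*$. Put $u_l^*=\Sigma_l^{-1}x$ and $a_l^*=x-\widehat\Sigma_lu_l^*=(\Sigma_l-\widehat\Sigma_l)u_l^*$.

**Lemma 2.** *With probability at least $1-\alpha/2$, the following hold, where $\eta=\kappa^2/(4M)$.*

- *(E1) $|v^\top(\widehat\Sigma_l-\Sigma_l)v'|\le\eta|v|_s|v'|_s$ for all $l\in\mathcal V$ and all $v,v'$.*
- *(E2) $\|\xi_l\|_\infty\le\lambda$ and $u_l^*\in U_l$ for all $l\in\mathcal V$.*
- *(E3) $\Phi(\mathbf 1_{\mathcal V};\xi)\le L\rho^2$ and $\Phi(\mathbf 1_{\mathcal V};a^*)\le L\rho^2$.*
- *(E4) $\|\sum_{l\in\mathcal V}w_l\xi_l\|_\infty\le\lambda\sqrt L$, and at most $m/8$ sites $l\in\mathcal V$ have $|u_l^\top\xi_l|>\psi$.*

*Proof.* We bound each failure probability by $\alpha/8$. Statements (E1) and (E2) follow from Section A.1 and union bounds, using $L\le d$, $K\le c_0n$, $\|u_l^*\|\le M$ and $u_l^{*\top}\Sigma_lu_l^*\le M$.

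For (E3), let $z_l$ be $\xi_l$ or $a_l^*$, and put $\widetilde z_l=z_l\mathbf 1\{\|z_l\|_\infty\le1\}$. On (E2), $\widetilde z_l=z_l$. We have $\mathbf E\widetilde z_l\widetilde z_l^\top\preceq\mathbf Ez_lz_l^\top\preceq CI/n$. By (8) and the truncation, the coordinates of $\sqrt n\,\widetilde z_l$ have bounded sub-Gaussian norms. Bernstein's inequality across sites and a union bound then bound every entry of $\sum_{\mathcal V}(\widetilde z_l\widetilde z_l^\top-\mathbf E\widetilde z_l\widetilde z_l^\top)$ by $C(\sqrt{L\log d}+\log d)/n$. For all $A\in\mathcal A$, it follows that
$$\sum_{\mathcal V}\widetilde z_l^\top A\widetilde z_l\le CL/n+CK\sqrt L/n\le L\rho^2.$$

For (E4), condition on all first-half designs, which determine $w$, $u$ and the event (E1). On (E1), each coordinate of $\sum_{\mathcal V}w_l\xi_l$ is sub-Gaussian with variance proxy $2ML/n$. This gives the first claim. Each $u_l^\top\xi_l$ with $l\in\mathcal V$ has variance proxy $2M/n$. The expected number exceeding $\psi$ in absolute value is therefore at most $2Le^{-C_*^2\Lambda/(4M)}$. Since $Le^{-\Lambda}=m/e$, this is at most $\alpha m/128$ for large $C_*$. Markov's inequality finishes the proof. ∎

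From now on we work on the event of Lemma 2.

**Analysis of Step 1.** We use the following property of a filter. If $\sum_{\mathcal V}w_l\tau_l\le B$ and $\sum_lw_l\tau_l>3B$, then the weight removed from $\mathcal V$ is at most half the weight removed from $\mathcal V^c$. This holds because site $l$ loses weight in proportion to $w_l\tau_l$.

By (E2), every site of $\mathcal V$ starts with weight one. At a saddle point, each site of positive weight minimizes its own score over $U_l$. Hence
$$\sum_{\mathcal V}w_la_l^\top Aa_l\le\sum_{\mathcal V}a_l^{*\top}Aa_l^*\le L\rho^2,$$
and the property applies in every round. At termination,
$$w(\mathcal V)\ge h-\frac{L-h}2>\frac L4,\qquad w(\mathcal V)-w(\mathcal V^c)\ge m,\qquad\Phi(w;a)\le3L\rho^2.\tag{9}$$

Define the total weight of sites that are biased by a pilot $\theta$:
$$N(\theta)=\sum_lw_l\mathbf 1\{|a_l^\top(\theta-\theta^*)|>\psi\}.$$
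By (2), (9) and the definition of $U_l$,
$$N(\theta)\le\frac{3L\rho^2|\theta-\theta^*|_s^2}{\psi^2},\qquad\text{and}\qquad N(\theta)=0\ \text{ if }\ \lambda\sqrt{2s}\,|\theta-\theta^*|_s\le\psi.\tag{10}$$

**Lemma 3.** *Some $\theta_0\in\mathcal T_0$ satisfies $\|\theta_0-\theta^*\|\le R_1$.*

*Proof.* For any $\theta$ and $\Delta=\theta-\theta^*$, sparsity of $\theta^*$ gives
$$\|\theta^*\|_1-\|\theta\|_1\le2\sqrt s\|\Delta\|-\|\Delta\|_1.\tag{11}$$
For the Lasso at a site $l\in\mathcal V$, first-order optimality, (E2) and (11) give $\Delta^\top\widehat\Sigma_l\Delta\le\lambda(4\sqrt s\|\Delta\|-\|\Delta\|_1)$. Thus $|\Delta|_s^2\le8\|\Delta\|^2$, and (E1) yields $\|\Delta\|\le8M\lambda\sqrt s$. The initial list therefore has a member within $R_0$ of $\theta^*$.

It remains to show that an $s$-sparse $\theta_0$ within $R>R_1$ of $\theta^*$ has a replacement within $R/2$. Let $(\delta_l,\Gamma,t)$ solve (3). The zero solution has value zero, so $t\le MR^2/\kappa$. Put $\delta^*=\theta^*-\theta_0$. The constraints give $|\delta_l|_s^2\le t$ and $(\xi_l^\top\delta_l)^2\le\xi_l^\top\Gamma\xi_l$. By (E3) and Cauchy–Schwarz,
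$$\sum_{\mathcal V}|\xi_l^\top\delta_l|\le L\rho R\sqrt{M/\kappa},\qquad\sum_{\mathcal V}|\xi_l^\top\delta^*|\le L\rho R.\tag{12}$$

Consider the feasible point that uses $\Gamma+\delta^*\delta^{*\top}$ and $t+R^2$, replaces $\delta_l$ by $\delta^*$ for $l\in\mathcal V$, and keeps the other $\delta_l$. For $l\in\mathcal V$,
$$Q_l(\theta_0)-Q_l(\theta^*)=\tfrac12\delta^{*\top}\widehat\Sigma_l\delta^*+\xi_l^\top\delta^*\le MR^2+|\xi_l^\top\delta^*|.$$
So truncation at $MR^2$ reduces this term by at most $|\xi_l^\top\delta^*|$. Comparing the two objective values, we obtain
$$\sum_{\mathcal V}\{Q_l(\theta_0+\delta_l)-Q_l(\theta^*)\}\le\kappa LR^2+\sum_{\mathcal V}|\xi_l^\top\delta^*|.$$

With $\Delta_l=\delta_l-\delta^*$, the summand on the left is $\frac12\Delta_l^\top\widehat\Sigma_l\Delta_l-\xi_l^\top\Delta_l$. Also $|\Delta_l|_s^2\le4MR^2/\kappa$. By (12), (E1) and $R>R_1$,
$$\sum_{\mathcal V}\|\Delta_l\|^2\le ML\Big(2\kappa R^2+6\rho R\sqrt{M/\kappa}+\frac{4\eta MR^2}\kappa\Big)\le4M\kappa LR^2=\frac{LR^2}{1600}.$$
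At most $L/4$ sites of $\mathcal V$ thus have $\|\Delta_l\|>R/20$. The others number more than $L/4$, so their points are central. By maximality, some chosen point lies within $R/5+R/20=R/4$ of $\theta^*$. Applying $[\cdot]_s$ at most doubles this distance. ∎

Fix the vector $\theta_0$ of Lemma 3. It is $s$-sparse, so $\theta^*$ is feasible in (4).

**Lemma 4.** *Let $j\le L/16$ and $0\le\omega\le w$. If $\omega(\mathcal V^c)\le j$ and $(w-\omega)(\mathcal V)\le j$, then $|\mathrm{Fit}(\omega,j)-\theta^*|_s\le320M\zeta_j$.*

*Proof.* Let $\theta$ be feasible in (4), so that $\Delta=\theta-\theta^*$ has $|\Delta|_s\le2R_1$. For $l\in\mathcal V$, write $\widehat\Sigma_l\Delta=z'+z''$, where $z'$ holds the $2s$ entries largest in magnitude. By (E1), $\|z'\|\le4MR_1$. For $A\in\mathcal A$,
$$(z'+z'')^\top A(z'+z'')\le2\|z'\|^2+4s\|z''\|_\infty^2\le4\|z'\|^2\le64M^2R_1^2.$$
Since $g_l(\theta)=\widehat\Sigma_l\Delta-\xi_l$, (E3) gives $\Phi(\mathbf 1_{\mathcal V};g(\theta))\le L\rho_1^2$. The filter property therefore applies in every round. The final weights $\omega'$ satisfy $(w-\omega')(\mathcal V)\le3j/2$ and $\omega'(\mathcal V^c)\le j$. By (9), $\omega'(\mathcal V)\ge L/8$.

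Now let $\theta$ be the returned vector. We decompose
$$\sum_l\omega_l'g_l(\theta)^\top\Delta=\sum_{\mathcal V}\omega_l'\Delta^\top\widehat\Sigma_l\Delta-\sum_{\mathcal V}w_l\xi_l^\top\Delta+\sum_{\mathcal V}(w_l-\omega_l')\xi_l^\top\Delta+\sum_{\mathcal V^c}\omega_l'g_l(\theta)^\top\Delta.$$
We bound the last three sums by (E4), (E3) and the stopping rule, respectively, using Cauchy–Schwarz and (2) for the last two. Their absolute values total at most
$$\big(\lambda\sqrt{2sL}+\rho\sqrt{3jL/2}+\rho_1\sqrt{3jL}\big)|\Delta|_s\le L\zeta_j\big(\|\Delta\|+\|\Delta\|_1/\sqrt s\big).$$
First-order optimality in (4), together with (11), bounds the left side of the decomposition by $L\zeta_j(4\|\Delta\|-2\|\Delta\|_1/\sqrt s)$. Hence
$$\sum_{\mathcal V}\omega_l'\Delta^\top\widehat\Sigma_l\Delta\le L\zeta_j\big(5\|\Delta\|-\|\Delta\|_1/\sqrt s\big).$$
The left side is nonnegative, so $|\Delta|_s\le4\|\Delta\|$. By (E1), the left side is then at least $L\|\Delta\|^2/(16M)$. Thus $\|\Delta\|\le80M\zeta_j$. ∎

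The next lemma is the central step. Let
$$J=\sum_{l\notin\mathcal V}w_l\mathbf 1\{|u_l^\top\xi_l|\le7\psi\}.$$
By (1), this is the weight of outlying sites whose estimates would be near $\beta^*$ under a perfect pilot.

**Lemma 5.** *Some $\theta\in\mathcal T$ satisfies*
$$\|\theta-\theta^*\|^2\le C\Big(\frac K{nL}+\rho^2\,\frac{J+m}L\Big).$$

*Proof.* Note that $\psi/\rho^2\ge C_*/C_1$. For large $C_*$, (10) gives $N(\theta_0)\le L/32$. Since $w(\mathcal V)>L/4>m/8+L/32$, equation (1) and (E4) provide a site $i$ for which $b=\widehat\beta_i(\theta_0)$ satisfies $|b-\beta^*|\le2\psi$. We follow the sequence (5) for this $b$.

Consider a site with $|a_l^\top(\theta_{t-1}-\theta^*)|\le\psi$. If $|u_l^\top\xi_l|\le\psi$, then (5) retains it. If (5) retains it, then $|u_l^\top\xi_l|\le7\psi$. Therefore
$$(w-\omega^{(t)})(\mathcal V)\le m/8+N(\theta_{t-1}),\qquad\omega^{(t)}(\mathcal V^c)\le J+N(\theta_{t-1}).\tag{13}$$

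Put $j_*=\max\{2(J+m),K/(n\rho^2)\}\ge2$. Choose $C_2$ so that $R_1\le C_2\rho/\sqrt8$, and so that $320M\zeta_j\le C_2\rho\sqrt{j/L}$ whenever $j\ge K/(n\rho^2)$. We claim that
$$|\theta_t-\theta^*|_s\le C_2\rho\sqrt{j_t/L}\tag{14}$$
for $t=0$ and for every $t$ with $j_t\ge j_*$.

The case $t=0$ is Lemma 3. If (14) holds at $t-1$, then (10) gives
$$N(\theta_{t-1})\le6C_2^2\rho^4j_t/\psi^2\le j_t/2$$
for large $C_*$. When $j_t\ge j_*$, both quantities in (13) are then at most $j_t$, and $j_t\le L/16$. Lemma 4 gives (14) at $t$.

Take the last $t$ with $j_t\ge j_*$, or $t=0$ if there is none. Then $j_t<2j_*$, and $[\theta_t]_s$ has the required accuracy. ∎

**Completion of the proof.** By Lemmas 1, 2 and 5, with probability at least $1-\alpha$, statements (E1)–(E4) hold and
$$|\widehat\theta-\theta^*|_s^2=\|\widehat\theta-\theta^*\|^2\le C_3\max\Big\{\frac\Lambda n+\frac K{nL},\ \rho^2\,\frac{J+m}L\Big\}.$$
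If the first entry attains the maximum, then $K\le n$ gives
$$\lambda\sqrt{2s}\,|\widehat\theta-\theta^*|_s\le C\sqrt{K/n}\,\big(\sqrt{\Lambda/n}+\sqrt{K/(nL)}\big)\le\psi,$$
so $N(\widehat\theta)=0$. Otherwise (10) gives $N(\widehat\theta)\le3C_3\rho^4(J+m)/\psi^2$. In both cases, $N(\widehat\theta)\le(J+m)/4$ for large $C_*$.

By (1) and (E4), the sites with $|\widehat\beta_l(\widehat\theta)-\beta^*|\le8\psi$ have total weight at least
$$w(\mathcal V)-m/8+J-N(\widehat\theta)\ge w(\mathcal V)-3m/8.$$
By (9), half of the total weight is at most $w(\mathcal V)-m/2$. Every weighted median therefore lies within $8\psi$ of $\beta^*$. ∎

### B.2 Proof of Theorem 2(a)

It suffices to construct an estimator with error at most $C\Psi(h)$, with probability at least $1-\alpha$. If a search below fails, the estimator is set to zero.

**The pilot.** For $|T|\ge L/8$, let $\widehat\theta_T$ minimize $Q_T$ over $s$-sparse vectors. Its error $\Delta$ is $2s$-sparse and satisfies $\frac12\Delta^\top\widehat\Sigma_T\Delta\le\xi_T^\top\Delta$. Apply the uniform form of (8) with $t=C(K+L)$, which is a small multiple of $nL$, and take a union bound over at most $2^L$ sets. With probability at least $1-\alpha/4$,
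$$\|\widehat\theta_T-\theta^*\|\le r:=C\sqrt{(K+L)/(nL)}\qquad\text{for all }T\subset\mathcal V\text{ with }|T|\ge L/8.$$

Call a set $S$ of $h$ sites *stable* if $\|\widehat\theta_T-\widehat\theta_S\|\le2r$ for all $T\subset S$ with $|T|\ge L/8$. Then $\mathcal V$ is stable. Choose a maximal family of stable sets whose pairwise intersections have size below $L/8$. It has at most two members, because $3h-3L/8>L$.

By maximality, some member $S$ meets $\mathcal V$ in at least $L/8$ sites, and then $\|\widehat\theta_S-\theta^*\|\le3r$. Applying Lemma 1 to the list of these $\widehat\theta_S$ gives an $s$-sparse $\widehat\theta$ with
$$\|\widehat\theta-\theta^*\|\le C\big(\sqrt{K/(nL)}+\sqrt{\Lambda/n}\big).\tag{15}$$
If $K\ge nm$, the estimator $x^\top\widehat\theta$ already has the required error.

**Debiasing when $K<nm$.** For each set $T$ of $m$ sites, use the designs to choose, if possible, a vector $u_T$ such that
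$$u_T^\top\widehat\Sigma_Tu_T\le2M,\qquad\sup_{\|v\|=1,\ \|v\|_0\le2s}|v^\top(x-\widehat\Sigma_Tu_T)|\le C\sqrt{\frac{K+m\Lambda}{nm}}.$$
Otherwise set $u_T=0$. There are at most $e^{m\Lambda}$ such sets. By (8), with probability at least $1-\alpha/8$, the vector $\Sigma_T^{-1}x$ meets both constraints for all $T\subset\mathcal V$.

Given the designs, $u_T^\top\xi_T$ has variance proxy $2M/(nm)$ for $T\subset\mathcal V$. With probability at least $1-\alpha/8$, all these variables are at most $C\sqrt{\Lambda/n}$ in absolute value. Put $\widehat\beta_T=x^\top\widehat\theta-u_T^\top g_T(\widehat\theta)$. The identity (1) and the bound (15) give, for all such $T\subset\mathcal V$,
$$|\widehat\beta_T-\beta^*|\le C\sqrt{\frac\Lambda n}+C\sqrt{\frac K{nm}+\frac\Lambda n}\,\Big(\sqrt{\frac K{nL}}+\sqrt{\frac\Lambda n}\Big)\le C_4\Psi(h).$$

Choose a set $S$ of $h$ sites such that the $\widehat\beta_T$ with $T\subset S$ differ by at most $2C_4\Psi(h)$. The set $\mathcal V$ qualifies. Report any one of these $\widehat\beta_T$. Since $|S\cap\mathcal V|\ge m$, one of them is within $C_4\Psi(h)$ of $\beta^*$, so the error is at most $3C_4\Psi(h)$. ∎

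### B.3 Proof of Theorem 2(b)

Put $k=L-h$, so that $h=k+m$ and $L=2k+m$. Suppose that $\mathbf P_0$ and $\mathbf P_1$ are mixtures of members of the class, with $\beta^*=0$ and $\beta^*=b$ respectively, and that $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le1/4$. Under $\mathbf P_0$, a valid interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Hence $\mathcal L(h)\ge|b|/4$. We construct such a pair for each term of $\Psi(h)$.

**The second term.** For $v\in\mathbb R^{d-1}$, let $F_v(b,p,q)$ be the law of
$$X_1\sim N(0,1),\qquad Y=bX_1+N(0,1),\qquad X_{-1}=(pX_1+qY)v+N(0,I),$$
with independent noises. For $v=0$, the design covariance is $I$ and the regression vector is $be_1$. For a unit vector $v$, completing the square in $Y$ shows that $Y$ given $X$ is Gaussian, with variance $1/(1+q^2)$ and regression vector
$$\theta=\frac{(b-pq,\ qv)}{1+q^2}.\tag{16}$$
If $|b|,|p|,|q|\le1/10$, the eigenvalues of the design covariance lie in $[1/2,2]$. The distributional conditions of Assumption 1 then hold.

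Let $p^2=c\min\{1,K/(nm)\}$ and $q^2=cK/(nL)$, where $c\le1/100$ and $64c<1-2\gamma$. Assign laws to three groups of sites as follows.

| Group | Size | Law of each observation |
|---|---|---|
| I | $k$ | $F_v(-pq,0,q)$ |
| II | $m$ | $F_v(0,p,q)$ |
| III | $k$ | $F_0(0,0,0)$ |

Under $\mathbf P_0$, take $v=0$. Groups II and III then prevail, with $\theta^*=0$. Under $\mathbf P_1$, let $v$ have $s-1$ entries equal to $(s-1)^{-1/2}$ at uniformly random positions. By (16), groups I and II then share the $s$-sparse vector $(-pq,qv)/(1+q^2)$. Every site follows an $s$-sparse Gaussian linear model under both hypotheses.

The law of the pairs $(X_1,Y)$ does not depend on $v$. Given these pairs, the remaining covariates of groups I and II form a matrix $Wv^\top+G$, where $G$ is standard Gaussian. The vector $W$ has entries $qY$ in group I and $pX_1+qY$ in group II. We have
$$\mathbf E\|W\|^2\le2n(mp^2+Lq^2)\le4cK,$$
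so $\|W\|^2\le32cK$ with probability at least $7/8$.

Let $v'$ be an independent copy of $v$. On the last event, the conditional chi-square divergence satisfies
$$1+\chi^2=\mathbf E_{v,v'}e^{\|W\|^2v^\top v'}\le\Big(1+\frac{s-1}{d-1}e^{\|W\|^2/(s-1)}\Big)^{s-1}\le\exp\Big(\frac{s^2d^{64c}}{d-1}\Big)\to1.$$
The first inequality bounds the moment generating function of the hypergeometric overlap by that of the corresponding binomial. Thus $\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le1/4$ for large $d$, and $\mathcal L(h)\ge pq/8$.

**The first term.** We use a version of the contamination argument of Chen, Gao and Ren (2018) that respects the exact count $h$. Let $f_0,f_1$ be the densities of a whole site's sample under $F_0(0,0,0)$ and $F_0(b,0,0)$. Their Kullback–Leibler divergence is $nb^2$. The Bretagnolle–Huber and Pinsker inequalities give
$$\int\min(f_0,f_1)\ge\max\big\{e^{-nb^2}/2,\ 1-\sqrt{nb^2/2}\big\}.$$
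For any $\pi\in(0,1)$ not exceeding this overlap, there are densities $\bar f,\widetilde f_0,\widetilde f_1$ with $f_i=\pi\bar f+(1-\pi)\widetilde f_i$.

Let $N_0,N_1$ be independent $\mathrm{Bin}(h,1-\pi)$ variables. Under $\mathbf P_0$, give $h$ sites the density $f_0$. Give $\min(N_1,k)$ of the other sites the density $\widetilde f_1$ and the rest $\bar f$. Then permute all sites at random. Define $\mathbf P_1$ by exchanging the indices 0 and 1.

After expanding each $f_i$ as a mixture, both laws are obtained by applying the same Markov kernel to the numbers of sites of types $\widetilde f_0$ and $\widetilde f_1$. These numbers are distributed as $(N_0,\min(N_1,k))$ and $(\min(N_0,k),N_1)$. Therefore
$$\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le2\mathbf P(N_0>k)=2\mathbf P\{\mathrm{Bin}(h,\pi)<m\}.$$

If $m\le L/1000$, take $\pi=32m/h$ and $nb^2=\log\{h/(64m)\}$. Chebyshev's inequality bounds the last expression by $1/15$. If $m>L/1000$, take $\pi=0.99$ and $nb^2=10^{-4}$. Markov's inequality bounds it by $0.02h/k\le0.18$. In both cases $nb^2\ge c\Lambda$.

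**The first term with Gaussian linear sites, for $m\le2$.** Let $\mathbf P_0$ give $f_0$ to $h$ randomly chosen sites and $f_1$ to the other $k$, and let $\mathbf P_1$ exchange the roles. The two laws can be coupled by changing the density at $m$ sites. So their distance is at most $1/4$ when $nb^2=1/32$, which suffices for bounded $L$.

For large $L$, take $\pi=L^{-1/2}$ and $nb^2=\log(\sqrt L/2)$. The two type counts are independent $\mathrm{Bin}(h,1-\pi)$ and $\mathrm{Bin}(k,1-\pi)$ variables, in opposite orders under the two hypotheses. By unimodality, adding one trial changes a binomial law in total variation by at most its largest point mass. Hence
$$\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le Cm\{k\pi(1-\pi)\}^{-1/2}\le CL^{-1/4}\le1/4.\qquad∎$$

### B.4 Proof of Theorem 3

We convert a bit matrix into data for $L$ sites. The first two conversions follow Ma and Wu (2015) and Brennan and Bresler (2020), and are included for completeness.

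Choose $H=16^t$ with $\sqrt L\log L\le H<16\sqrt L\log L$. Use the problem in Assumption 2 with $k_1=\lfloor L/H\rfloor$ blocks of $(H-1)/15$ rows each, with $d_2=d-1$ and with $k_2=s-1$. Then $d_1\asymp L$, $k_1=o(\sqrt{d_1})$ and $k_2=o(\sqrt{d_2})$.

**From bits to Gaussians.** Put $\mu^2=1/(100\log d)$, and let $\phi_\mu$ be the $N(\mu,1)$ density. Let $\varphi$ be $\phi_\mu$ conditioned on the set $\{\phi_\mu\le3\phi_0/2\}$. For large $d$, this set has $\phi_\mu$-probability at least $1-d^{-4}$, so $\varphi\le2\phi_0$.

By rejection sampling, replace each one by a draw from $\varphi$ and each zero by a draw from $2\phi_0-\varphi$. Fair bits become independent $N(0,1)$ variables. Planted bits become $N(\mu,1)$ variables, up to total variation $o(1)$ for the whole matrix.

**From planted rows to a majority.** Index the rows of a block by the $(H-1)/15$ hyperplanes $E$ through the origin of $\mathbb F_{16}^t$. Define a matrix $O$ with $H$ rows by
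$$O_{z,E}=\frac{1-16\cdot\mathbf 1\{z\in E\}}{\sqrt{15H}},\qquad z\in\mathbb F_{16}^t.$$
For uniform $z$, the events $\{z\in E\}$ are pairwise independent and have probability $1/16$. Hence $O^\top O=I$.

Replace each block $B$ by $OB+(I-OO^\top)G$, with a fresh standard Gaussian matrix $G$. Append $L-k_1H=o(L)$ rows of pure noise. Given the planted positions, the resulting rows $Z_1,\dots,Z_L$ are independent Gaussian vectors with identity covariance. Under the null, all means vanish. Under the alternative, $15k_1H/16\ge0.9L$ rows have the common mean $\nu=\mu\mathbf 1_S/\sqrt{15H}$, where $S$ is the set of planted columns.

**From one vector to one site.** For each $l$, draw $2n$ independent standard Gaussian pairs $(X_1,Y)$, and let $W\in\mathbb R^{2n}$ have entries $X_1+Y$. The inequality $\|W\|^2\le8n$ holds at all sites with probability at least $1-Le^{-n/4}\to1$. On this event, generate the remaining covariates as
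$$\frac{WZ_l^\top}{\sqrt{8n}}+\Big(I-\frac{WW^\top}{8n}\Big)^{1/2}G,$$
again with a fresh $G$. Off the event, use arbitrary values.

Given $W$, this matrix has independent unit-variance Gaussian entries and mean $W(\mathbf EZ_l)^\top/\sqrt{8n}$. Up to total variation $o(1)$ overall, a site with $\mathbf EZ_l=\nu$ therefore holds an i.i.d. sample from $F_v(0,p,p)$, where $v=\nu/\|\nu\|$ and $p^2=\|\nu\|^2/(8n)$. A site with mean zero holds a sample from $F_0(0,0,0)$.

Thus, up to $o(1)$, both hypotheses produce mixtures of members of $\mathcal P(h)$. Under the null, $\beta^*=0$. Under the alternative, (16) gives $\beta^*=-b$, where
$$b=\frac{p^2}{1+p^2}\ge\frac{c\,s}{n\sqrt L\,\log^2d}.$$

Suppose that a valid polynomial-time interval had worst-case expected length $o(b)$. Reject the null when this interval contains $-b$. The type II error is at most $\alpha+o(1)$. A false rejection requires that the interval either miss zero or have length at least $b$, so the type I error is also at most $\alpha+o(1)$. The two errors sum to at most $1/2+o(1)$, which contradicts Assumption 2. ∎
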